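# Balancing Flow Time and Active Time for Preemptive Jobs of Arbitrary Length

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a machine that processes up to $B$ jobs in each active time slot. The goal is to minimize the total flow time of preemptive jobs using at most $k$ active slots. Davies, Khuller, and Zhang solved the corresponding problem for unit jobs and for synchronized batches of uniform jobs. They left arbitrary lengths open, observing that the integrality gap of 2 for active time stands in the way.

For arbitrary lengths and agreeable deadlines, which includes having no deadlines, we give an algorithm that meets every deadline and uses at most $(1+\varepsilon)k$ active slots. Its flow time is within a factor $O_\varepsilon(1)+O(\log P)$ of the optimum for $k$ slots, where $P$ is the ratio of the longest to the shortest length. For fixed $\varepsilon$, its runtime is polynomial in the number of jobs and the time horizon.

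Exceeding the budget is necessary. Even without deadlines, and even with $k+k^{1-\delta}$ slots, it is NP-hard to come within a factor $P^{1-\delta}$ of that optimum, for every fixed $\delta\in(0,1)$. For arbitrary deadlines we use $(2+\varepsilon)k$ slots, with a flow time factor that also grows with the nesting depth of the job windows.

## 1 Introduction

Many machines consume about the same energy whether they are fully or lightly loaded. The *active time* model of Chang, Gabow, and Khuller [6] captures this by charging for each time slot in which the machine is on. A scheduler saves energy by holding jobs back until it can fill a slot, and the clients pay for this in flow time. Davies, Khuller, and Zhang [8] proposed balancing the two by minimizing flow time under a budget of active slots, for jobs that all have the same length.

Lengths often differ widely. Consider an idealized inference server in which one pass advances up to $B$ requests by one step each. Some requests need a few steps and others need thousands. The operator would like to run few passes, and the users would like quick answers. A long request has to share its passes with many short ones, so the schedule no longer breaks into independent batches.

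Formally, slot $t$ is the time interval $[t,t+1)$. Each job $j\in[n]$ has an integral release time $r_j\ge 0$, deadline $d_j\le H$, and length $p_j\ge 1$. Its *window* is $W_j=\{r_j,\dots,d_j-1\}$. A schedule assigns each job $j$ to $p_j$ distinct slots of $W_j$, with at most $B$ jobs per slot. A slot is *active* if it is used. The completion time $C_j$ is the end of the last slot of $j$, and the flow time is $\sum_j (C_j-r_j)$.

Deadlines are *agreeable* if $r_i<r_j$ implies $d_i\le d_j$. This is the main setting of [8]. An instance without deadlines is agreeable, since we may give every job the deadline $H=\max_j r_j+\sum_j p_j$. We assume $B\le n$ and $k\le H$. As is usual for active time with arbitrary lengths [1, 7], *polynomial time* means polynomial in $n$ and $H$.

### 1.1 Related Work

Davies, Khuller, and Zhang [8] give exact dynamic programs for unit jobs and for synchronized batches of uniform jobs, partly building on Baptiste [2]. They close by suggesting an LP approach to arbitrary lengths, and they expect that a flow time guarantee would cost some optimality in active time. We know of no earlier flow time guarantee for arbitrary lengths under an active time budget.

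Minimizing active time alone is NP-hard [13] and has several 2-approximations [4, 7, 10]. Cao et al. obtain $9/5$ for laminar windows [5]. Albers and van der Heijden [1] maximize weighted throughput under an active time budget. For agreeable windows they give an exact algorithm with runtime exponential in $B$. It rests on an exchange argument that leaves fewer than $2B$ jobs partly processed at any time. Our Lemma 5 uses a fractional form of the same exchange. None of these works bounds flow time.

With no budget and no deadlines, our problem is preemptive flow time on $B$ identical machines with migration. Leonardi and Raz [11] give an $O(\log\min\{P,n/B\})$-approximation, and we know of no published polynomial-time algorithm with a better dependence on $P$. We borrow their idea of charging $O(B)$ jobs per size class to the full slots. Fractional flow time is a standard relaxation [9], as is converting it to flow time with extra speed [3]. Extra speed is not available here, because a slot cannot be activated twice.

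### The natural LP

Two examples show what the natural linear program misses.

First, $B+1$ unit jobs with a common window of two slots need two active slots, while the LP opens only $1+1/B$. So the gap of 2 already appears for agreeable deadlines.

Second, let $B=2$, and release two jobs of length $p$ at times $0$ and $D\ge p^2$. With $2p-1$ slots the jobs must share a slot, so the flow time exceeds $D$. The LP sees that only a $1/p$ fraction of a job is delayed, and it charges $O(D/p)$. With one more slot, the true flow time drops to $2p$.

### 1.2 Our Contributions

Let $\mathsf{OPT}(k)$ be the minimum flow time with at most $k$ active slots. If there is no such schedule, we call $k$ *infeasible* and put $\mathsf{OPT}(k)=\infty$. Let $P=\max_j p_j/\min_j p_j$ and $V=\sum_j p_j$. Note that $V\le\mathsf{OPT}(k)$.

Our main result recovers the $O(\log P)$ bound of the unbudgeted problem while nearly respecting the budget. It uses no extra speed or capacity.

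**Theorem 1.** *Fix $0<\varepsilon\le 1/2$. For an instance with agreeable deadlines, one can in polynomial time either certify that $k$ is infeasible or find a schedule with at most $(1+\varepsilon)k$ active slots and flow time at most*
$$c_\varepsilon\,\mathsf{OPT}(k)+5V\log_2P\ \le\ (c_\varepsilon+5\log_2 P)\,\mathsf{OPT}(k).$$
*The constant $c_\varepsilon$ and the exponent of the runtime are $2^{\mathrm{poly}(1/\varepsilon)}$.*

In particular, the factor is a constant whenever the budget forces enough waiting that $\mathsf{OPT}(k)\ge V\log_2P$.

A simpler and faster algorithm applies to all deadlines. The *nesting depth* $\nu$ is the length of the longest sequence of jobs with strictly increasing release times and strictly decreasing deadlines. Agreeable instances have $\nu=1$.

**Theorem 2.** *Let $0<\varepsilon\le1/2$. For an instance of nesting depth $\nu$, one can in time polynomial in $n$, $H$, and $1/\varepsilon$ either certify that $k$ is infeasible or find a schedule with at most $(2+\varepsilon)k$ active slots and flow time $O(1/\varepsilon+\nu\log(P/\varepsilon))\cdot\mathsf{OPT}(k)$.*

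Lastly, we prove that the loss in active time anticipated in [8] is unavoidable. This holds even without deadlines, where minimizing active time alone is trivial.

**Theorem 3.** *Fix $0<\delta<1$. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm finds, for every instance without deadlines and every feasible $k$, a schedule with at most $k+k^{1-\delta}$ active slots and flow time at most $P^{1-\delta}\,\mathsf{OPT}(k)$.*

The algorithms have two ingredients. The first turns a fractional schedule with small fractional flow time into one whose jobs really finish early. The second rounds the slots. For this we strengthen the LP with distributions over local patterns of slots, and we choose one pattern in each cell of a partition of time. Patterns in neighboring cells may disagree about the jobs they share. Our main structural lemma shows that, for agreeable deadlines, a few extra slots repair the disagreement.

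| deadlines | active slots | flow time factor | result |
|---|---|---|---|
| agreeable or none | $(1+\varepsilon)k$ | $c_\varepsilon+5\log_2P$ | Theorem 1, Section 3 |
| arbitrary | $(2+\varepsilon)k$ | $O(1/\varepsilon+\nu\log(P/\varepsilon))$ | Theorem 2, Section 4 |
| none | $k+k^{1-\delta}$ | $P^{1-\delta}$ is NP-hard | Theorem 3, Section 5 |

## 2 Fractional schedules

Jobs are indexed by release time and then by deadline. We identify a set of slots with its indicator vector. For a vector $x$ on the slots, write $x(X)=\sum_{t\in X}x_t$, $|x|=\sum_t x_t$, and $\langle x,\phi\rangle=\sum_t x_t\phi(t)$.

A *fractional schedule* is a pair $(y,z)$, with $z_{jt}=0$ for $t\notin W_j$, such that
$$0\le z_{jt}\le y_t\le1,\qquad \sum_j z_{jt}\le By_t,\qquad \sum_t z_{jt}=p_j .$$
Its *fractional flow time* is $\Phi(z)=\sum_j\Phi_j(z)$, where $\Phi_j(z)=\frac1{p_j}\sum_t(t+1-r_j)z_{jt}$. Let $C_j(z)=1+\max\{t:z_{jt}>0\}$. Then $\Phi_j(z)\le C_j(z)-r_j$.

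We will also give jobs real demands $q_j\ge0$ and shortened windows. A *partial assignment* on $y$ satisfies the constraints above, with the last one replaced by $\sum_t z_{jt}\le q_j$. The *deficiency* is the least possible total unmet demand. For a set $J$ of jobs, let $n_J(t)$ be the number of its windows that contain $t$, and let
$$\phi_J(t)=\min\{B,n_J(t)\}.$$

**Claim 4.**

1. *The deficiency on $y$ is $\max_J\,(q(J)-\langle y,\phi_J\rangle)$.*
2. *Some partial assignment maximizes the volume placed in slots $\le t$ for all $t$ simultaneously.*
3. *If $y$ and $q$ are integral and the deficiency is zero, then every linear cost over assignments meeting all demands is minimized by an integral one.*

*Proof.* Use the network with capacity $q_j$ from the source to $j$, capacity $y_t$ from $j$ to each slot $t$ of its window, and capacity $By_t$ from $t$ to the sink. The cheapest cut with exactly the jobs $J$ on the source side has value $q([n]\setminus J)+\langle y,\phi_J\rangle$, which gives part 1. For part 2, add the sink arcs in time order and augment to a maximum flow after each addition. An augmenting path never lowers the flow on a sink arc (cf. [12]). Part 3 is the integrality of minimum cost flows. ∎

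The next lemma passes from fractional flow time to completion times. Where slots have room, we use it to speed jobs up. Where they have none, we reorder the jobs.

**Lemma 5.** *Let $(y,z)$ be a fractional schedule for an instance of nesting depth $\nu$. Let $0<\varepsilon\le1$ and $g=\nu(2+\log_2(4P/\varepsilon))$. In polynomial time one can find a fractional schedule $(y',z')$ with $y'\ge y$ and $|y'|\le(1+\varepsilon)|y|$ such that $a(t)=|\{j:r_j\le t<C_j(z')\}|$ satisfies*
$$\sum_t a(t)\le\frac{32}{\varepsilon}\Phi(z)+(2+5g)V,\qquad \sum_t\min\{B,a(t)\}\le\frac{32}{\varepsilon}\Phi(z)+3V .$$

Note that $\sum_t a(t)=\sum_j(C_j(z')-r_j)$.

*Proof.* **Removing tails.** Scan the slots from left to right with a queue. At slot $t$, append a copy of that slot scaled by $\varepsilon$. The copy has size $\varepsilon y_t$ and holds $\varepsilon z_{jt}$ of each job $j$. Then move as much of the queue as possible, up to size $1-y_t$, into slot $t$, splitting copies proportionally. Let $y'_t$ be $y_t$ plus the size moved. The original and copied work together respect the capacities of $y'$.

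Cut the horizon after each slot with $y'_t<1$, and call the pieces *runs*. Every slot of a run, except possibly its last, has $y'_t=1$. The queue is empty at each cut. So, outside the final run, every copy is placed in the run where it was made.

The *home* $R_j$ of job $j$ is the first run after which $z$ processes at most $\varepsilon p_j/2$ of $j$. Call this remaining amount the *tail* $\tau_j$. If $\tau_j>0$, then $W_j$ extends past $R_j$. The copies of $j$ placed up to the end of $R_j$ then lie in $W_j$, and they total $\varepsilon(p_j-\tau_j)\ge\tau_j$. Replace the tail by that much copied work, and discard all other copied work. This gives a fractional schedule $(y',z^1)$. Work has only moved earlier, so $\Phi_j(z^1)\le\Phi_j(z)$.

If $\tau_j\ge\varepsilon p_j/4$, then $C_j(z^1)-r_j\le\frac4\varepsilon\Phi_j(z)$, and we leave $j$ alone. Call every other job *unsettled*. By the choice of $R_j$, the amount $q_j$ of an unsettled job that $z^1$ processes in $R_j$ satisfies $\varepsilon p_j/4<q_j\le p_j$.

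**Reordering a run.** Strict nesting of windows is a partial order of height $\nu$, so the jobs split into $\nu$ agreeable families. Fix a run $R$. Group the unsettled jobs with home $R$ by family and by $\ell=\lfloor\log_2q_j\rfloor$. There are at most $g$ groups. Put $\omega_j=2^{-\ell}(1+1/j)$, so that $1\le\omega_jq_j\le4$.

Keeping everything else fixed, reassign the amounts $q_j$ within $R$ to minimize
$$\sum_j\omega_j\sum_{t\in R}(t+1-r_j)z'_{jt}.$$
This is a linear program. Solving it for every run defines $z'$.

Under $z^1$, the term of job $j$ is at most $\frac{16}\varepsilon\Phi_j(z)$. Let $m_j$ be the first slot by whose end $z'$ has processed $q_j/2$ of $j$ in $R_j$. Under $z'$, the term of $j$ is at least $\frac12(m_j+1-r_j)$. Summing over unsettled jobs,
$$\sum_j(m_j+1-r_j)\le\frac{32}\varepsilon\sum_j\Phi_j(z).$$

Say that an unsettled job $j$ *lingers* in slot $s$ if $m_j<s<C_j(z')-1$. Such a slot lies in $R_j$ and is not its last, so $y'_s=1$. Call a slot *full* if its load is $B$. If $j$ lingers in a slot $s$ that is not full, then $z'_{js}=1$, since otherwise we could move work of $j$ earlier. This happens at most $p_j$ times.

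Now count the pairs $(j,t)$ with $r_j\le t<C_j(z')$, leaving out those where $j$ lingers in a full slot. Including the last slot of each job, there are at most $\frac{32}\varepsilon\Phi(z)+2V$ of them. There are at most $V/B$ full slots, which gives the second inequality. For the first, it suffices to show that at most $5B$ jobs of a group linger in any slot $s$.

Let $i$ be the lowest indexed such job, and let $t=C_i(z')-1>s$. Since $z'_{it}>0$, at most $B-1$ other jobs have $z'_{jt}=y'_t$. Let $j>i$ be a job of the group that lingers in $s$ and has $z'_{jt}<y'_t$.

Suppose some slot $u<s$ of the run has $z'_{ju}>0$ and $z'_{iu}<1$. As $r_i\le r_j\le u<t<d_i\le d_j$, we can move a little of $i$ from $t$ to $u$ and the same amount of $j$ from $u$ to $t$. This lowers the objective because $\omega_i>\omega_j$, a contradiction.

Hence $j$ receives at least $2^{\ell-1}$ in the slots $u$ of the run with $z'_{iu}=1$. There are fewer than $2^{\ell+1}$ such slots, so there are at most $4B$ such jobs $j$. The total is at most $1+(B-1)+4B=5B$. ∎

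## 3 Arbitrary lengths, agreeable deadlines

We now work towards Theorem 1. We assume that $1/\varepsilon\ge8$ is an integer and obtain $(1+O(\varepsilon))k$ slots. Rescaling $\varepsilon$ then gives the theorem.

We begin with the main structural lemma. Think of $y$ as serving all jobs fractionally, and of $A$ as an integral set of slots that serves only the jobs inside an interval. The lemma splits each cut inequality for a set $S$ into one for $y$ and one for $A$.

**Lemma 6.** *Let $I$ be an interval of slots, let $y\in[0,1]^I$ be nonzero, let $A\subseteq S\subseteq I$, and let $\Delta>0$. Put $\mu=\sqrt{\Delta\,y(I)}$ and $M=\lceil40\varepsilon^{-3}(\Delta+\mu)\rceil$. Suppose that*

- *(a) $y_t\le1-\varepsilon$ for all $t\in I\setminus A$;*
- *(b) $\max\{y(X),A(X)\}\le(1-\varepsilon)S(X)+\Delta$ for every interval $X\subseteq I$;*
- *(c) $S$ contains the first $M$ and the last $M$ slots of $I$ (all of $I$ if $|I|\le 2M$).*

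*Then every set $J$ of jobs with nonempty agreeable windows in $I$ has a partition $J_0\cup J_1$ such that no window of $J_1$ contains an end slot of $I$, and*
$$\langle S,\phi_J\rangle\ge\langle y,\phi_{J_0}\rangle+\langle A,\phi_{J_1}\rangle .$$

*Proof.* If $|I|\le2M$, then $S=I$ and we take $J_1=\emptyset$. Otherwise, let the *zones* $Z_1$ and $Z_2$ be the first and last $M$ slots. Let $t_i$ minimize $n_J$ over $Z_i$. The statement is symmetric under reversing time, so assume that $h:=n_J(t_1)\ge n_J(t_2)$.

Call the slots of $Z_1\setminus A$ *spare*. By (b), there are at least $\varepsilon M-\Delta$ of them. Write $n_i$ and $\phi_i$ for $n_{J_i}$ and $\phi_{J_i}$, and define pointwise
$$\sigma=S\phi_J-y\phi_0-A\phi_1 .$$
We must choose the partition so that $\sum_t\sigma(t)\ge0$.

**Case 1: $h\le\varepsilon B/8$.** Let $X=\{t:t_1<t<t_2\}$, and let $J_1$ be the jobs with windows inside $X$. Call a job of $J_0$ *crossing* if its window meets $X$. Such a window contains $t_1$ or $t_2$, so there are at most $2h$ crossing jobs. Thus $\phi_0=n_0\le\varepsilon B/4$ on $X$.

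Let $Q=\{t:n_1(t)\ge B/2\}\subseteq X$. We claim that
$$\sigma\ \ge\ (S-y)\phi_0+\tfrac12(S-A)\phi_1+\tfrac1\varepsilon\,\mathbf 1_Q\,n_0\big((1-\varepsilon)S-A\big).\tag{1}$$
There are four kinds of slot to check.

- Outside $Q$, it holds because $\phi_J=\phi_0+\phi_1$ and $S\ge A$.
- On $Q\setminus S$, it is an equality.
- On $Q\cap A$, it reduces to $\phi_J\ge\phi_1$.
- On $Q\cap(S\setminus A)$, it reduces to $\phi_J\ge\phi_1/2+n_0/\varepsilon$. This holds because $n_0/\varepsilon\le B/4\le\phi_1/2$.

We now sum (1). On the zones, its first two terms are nonnegative. By (a), on a spare slot they add up to at least $\varepsilon(\phi_0+\phi_1)\ge\varepsilon h$. Between the zones the second term is nonnegative. The first sums there to at least $-2h\Delta$, by (b) applied to the part of each crossing window that lies between the zones.

For the third term, consider a crossing job $i$. If $t_1\in W_i$, every job of $J_1$ is released after $i$, and so has deadline at least $d_i$. Then $n_1$ is nondecreasing on $W_i$. Symmetrically, if $t_2\in W_i$, then $n_1$ is nonincreasing on $W_i$. In both cases $W_i\cap Q$ is an interval. By (b), the third term sums to at least $-2h\Delta/\varepsilon$. Altogether,
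$$\sum_t\sigma(t)\ge h\big(\varepsilon(\varepsilon M-\Delta)-2\Delta-2\Delta/\varepsilon\big)\ge0 .$$

**Case 2: $h>\varepsilon B/8$.** Now $\phi_J\ge\varepsilon B/8$ throughout $Z_1$. Order $J$ so that both endpoints of the windows are nondecreasing. Call a job *short* if its window avoids the end slots of $I$ and has $y(W_j)\le\mu$.

Let $J_1$ consist of all jobs from the first short job $f$ to the last short job $f'$, and let $X=\{r_f,\dots,d_{f'}-1\}$. If no job is short, let both be empty. The interval $X$ contains the windows of $J_1$ and avoids the end slots of $I$. A window of $J_0$ can meet $X$ only within $W_f\cup W_{f'}$.

On $X$ we have $\sigma\ge(S-A)\phi_J-y\phi_0$, and $y\phi_0$ sums to at most $2\mu B$ over $X$. Outside $X$ we have $\phi_0=\phi_J$ and $\sigma=(S-y)\phi_J$. So, apart from the loss of $2\mu B$, every slot of $X\cup Z_1\cup Z_2$ contributes a nonnegative amount, and every spare slot contributes at least $\varepsilon^2B/8$.

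The remaining slots form at most two intervals, on which $\sigma=(S-y)\phi_0$. Every window of $J_0$ contains an end slot of $I$ or has $y(W_j)>\mu$. For intervals, the least number of points piercing a family equals the largest number of disjoint members. Hence at most $2+y(I)/\mu$ slots pierce all windows of $J_0$.

Partition $J_0$ by piercing slot. For each part $J'$, the function $\phi_{J'}$ is unimodal, so its total increase, starting from zero, is at most $B$. Thus $\phi_0=\min\{B,\sum_{J'}\phi_{J'}\}$ has total increase at most $B(2+y(I)/\mu)$. It is therefore a sum of at most that many interval indicators, namely those of the components of its superlevel sets. By (b), the remaining slots contribute at least
$$-2\Delta B\,(2+y(I)/\mu)=-B(4\Delta+2\mu).$$
Altogether,
$$\sum_t\sigma(t)\ge B\Big(\frac{\varepsilon^2}8(\varepsilon M-\Delta)-4\Delta-4\mu\Big)\ge0 .\qquad∎$$

### The pattern LP

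Put $L_\ell=\varepsilon^{-8(\varepsilon^{-9}+1-\ell)}$ for $0\le\ell\le\varepsilon^{-9}$, and $K=3L_0/\varepsilon$. Thus $L_{\ell+1}=\varepsilon^8L_\ell$ and $L_\ell\ge\varepsilon^{-8}$.

A *pattern* for an interval $T$ is a set $A\subseteq T$ of at most $K$ slots in which all jobs with $W_j\subseteq T$ can be scheduled.

For any $A\subseteq T$ and $t\in T$, consider the jobs with $r_j\in T$, $r_j\le t$, and $p_j\le K$. Give them demands $p_j$ and cut their windows off after slot $t$. The *backlog* $U(T,A,t)$ is their deficiency on $A$. Patterns can be recognized, and backlogs computed, by maximum flow.

The *pattern LP* minimizes $\Phi(z)+|u|/K$ over fractional schedules $(y,z)$ with $|y|=k$, variables $u_t\ge0$, and variables $\xi_{T,A}\ge0$ for the patterns $A$ of each interval $T$. For all $T$ and all $t\in T$, it requires
$$\sum_A\xi_{T,A}\ge1-\frac{y(T)}K,\qquad \sum_{A\ni t}\xi_{T,A}\le y_t,\qquad \sum_A\xi_{T,A}\,U(T,A,t)\le u_t.\tag{2}$$
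The LP has size $(nH)^{O(K)}$. The constraints (2) remain true if $y$ increases.

**Claim 7.** *If $k$ is feasible, the pattern LP has value at most $2\,\mathsf{OPT}(k)$.*

*Proof.* Take an optimal schedule $z$, and pad its active slots to a set $y$ of exactly $k$ slots. Whenever $y(T)\le K$, set $\xi_{T,A}=1$ for $A=y\cap T$. Set all other $\xi$ to zero. Let $u_t=K\,|\{j:r_j\le t<C_j\}|$. The schedule itself shows that the backlog is at most $u_t$, so (2) holds. Both terms of the objective are at most $\mathsf{OPT}(k)$. ∎

To apply Lemma 6 cheaply, we need patterns whose slots are spread out roughly as $y$ is. This may fail at any given scale. We find a scale where it mostly holds by the increment argument familiar from regularity lemmas.

**Lemma 8.** *Let $y\in[0,1]^H$, $\xi$, and $u$ satisfy (2), with $|y|\ge L_0$. In polynomial time one can find a set $S$ of at most $(1+O(\varepsilon))|y|$ slots and a partition of the horizon into intervals, called cells, with the following property. Each cell $I$ that is not contained in $S$ has $y(I)\le K$, and it comes with an interval $T\supseteq I$ and a set $A_I\subseteq T$ such that*

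1. *$A_I$ contains a pattern for $T$;*
2. *$\sum_{t\in I}U(T,A_I,t)\le\frac6\varepsilon u(I)$;*
3. *the restrictions of $y$, $A_I$, and $S$ to $I$ satisfy the hypotheses of Lemma 6 for some $\Delta$.*

*Proof.* Call $y(X)$ the *mass* of $X$. An interval of mass at least $L\ge1$ can be split greedily into intervals with masses in $[L,3L]$. Split the horizon in this way with $L=L_0$. We treat each resulting interval $T$ separately.

Since $y(T)\le\varepsilon K$, we have $\sum_A\xi_{T,A}\ge1-\varepsilon$. Draw a pattern with probability proportional to $\xi_{T,A}$, and add all slots of $T$ with $y_t>1-\varepsilon$. The resulting random set $A$ satisfies
$$\Pr[t\in A]\le\frac{y_t}{1-\varepsilon},\qquad \mathbb E\,U(T,A,t)\le2u_t .$$

**Choosing the scale.** Let $\lambda=(1-\varepsilon)^{-2}\le2$ and $\lambda'=(1-\varepsilon)^{-3}$. Call an interval $X$ *dense* if $|X|\le\lambda'y(X)$, and *sparse* otherwise. Define
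$$\pi(X,A)=\big(A(X)-\lambda y(X)\big)^++\lambda y(X)\cdot[X\text{ is dense}].$$

Let $\mathcal P_0=\{T\}$. Obtain $\mathcal P_{\ell+1}$ from $\mathcal P_\ell$ by splitting each sparse interval into intervals with masses in $[L_{\ell+1},3L_{\ell+1}]$. Dense intervals are kept whole. The numbers $\Pi_\ell=\sum_{X\in\mathcal P_\ell}\mathbb E\,\pi(X,A)$ lie in $[0,4y(T)]$. Hence some $\ell<\varepsilon^{-9}$ has
$$\Pi_{\ell+1}-\Pi_\ell\le4\varepsilon^9y(T).$$

The cells are the intervals of $\mathcal P_\ell$. The *atoms* of a sparse cell $I$ are its parts in $\mathcal P_{\ell+1}$. Put
$$\delta(I,A)=\sum_{\text{atoms }X\text{ of }I}\pi(X,A)-\pi(I,A).$$
This is nonnegative because the positive part is subadditive. Its expectations sum, over the sparse cells, to $\Pi_{\ell+1}-\Pi_\ell$.

**Choosing the patterns.** Fix a sparse cell $I$. By Markov's inequality, $A(I)\le\lambda y(I)$ holds with probability at least $\varepsilon$. Likewise, property 2 and the inequality $\delta(I,A)\le\frac3\varepsilon\mathbb E\,\delta(I,A)$ each fail with probability at most $\varepsilon/3$. So some outcome $A_I$ satisfies all three, and we find it by enumeration.

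Write $\delta_I=\delta(I,A_I)$. Since $\pi(I,A_I)=0$,
$$\delta_I=\sum_{\text{atoms }X\text{ of }I}\pi(X,A_I),\qquad\text{and}\qquad\sum_I\delta_I\le12\varepsilon^8y(T).$$

**Opening slots.** Put every dense cell into $S$. In a sparse cell $I$, start with $A_I\cap I$. In each sparse atom $X$, add slots until at least $\lambda'y(X)$ are open. Finally, add the first and last $M_I$ slots of $I$, where $M_I$ is the value of $M$ in Lemma 6 for
$$\Delta_I=\delta_I+12L_{\ell+1}.$$

Hypotheses (a) and (c) hold by construction. For (b), every atom $X$ satisfies
$$\max\{y(X),A_I(X)\}\le\lambda y(X)+\big(A_I(X)-\lambda y(X)\big)^+ .$$
The right side is at most $(1-\varepsilon)S(X)+\pi(X,A_I)$, whether $X$ is sparse or dense. It is also at most $6L_{\ell+1}+\pi(X,A_I)$. A subinterval of $I$ consists of whole atoms and parts of at most two others. Using the first bound for the whole atoms and the second for the others gives (b).

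It remains to count the open slots. A dense cell has at most $\lambda'y(I)$. A sparse cell has at most $\varepsilon^8y(I)$ atoms, so it has at most $(\lambda'+\varepsilon^8)y(I)+\delta_I+2M_I$ open slots. Sparse cells satisfy $L_{\ell+1}\le\varepsilon^8y(I)$, so $\sum_I\Delta_I\le24\varepsilon^8y(T)$. By Cauchy–Schwarz, $\sum_I\sqrt{\Delta_I\,y(I)}\le5\varepsilon^4y(T)$. Hence $\sum_IM_I=O(\varepsilon)y(T)$, and $S(T)\le(1+O(\varepsilon))y(T)$. ∎

We can now put the pieces together.

*Proof of Theorem 1.* Suppose first that $k\le K$. Try every set of $k$ slots, and find a schedule of minimum cost when a unit of job $j$ in slot $t$ costs $t+1-r_j$. If there is any schedule, then all $p_j\le K$. The cost of a schedule then lies between its flow time and $K$ times its flow time, so we obtain a $K$-approximation.

Now let $k>K$. Solve the pattern LP. If it is infeasible, so is $k$. Otherwise, apply Lemma 5 with $\nu=1$ and rename the result $(y,z)$. The constraints (2) still hold, and $k\le|y|\le(1+\varepsilon)k$. Let $\hat C_j=C_j(z)$, and let $a(t)$ be as in Lemma 5. Lemma 8 gives the cells and a set $S$ of at most $(1+O(\varepsilon))k$ slots.

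Charge $(s+1-\hat C_j)^+$ for a unit of job $j$ in slot $s$. We build a fractional assignment on $S$ with small total charge, one cell at a time. In a cell contained in $S$, we keep $z$, at no charge. In any other cell $I$, consider the jobs with positive demand
$$q_j=\sum_{t\in I}z_{jt}\le y(I)\le K,$$
and give them the windows $W_j\cap I$. Intersecting all windows with one interval keeps them agreeable.

**All demands can be met.** Take any set $J$ of these jobs and partition it by Lemma 6. The assignment $z$ shows that $q(J_0)\le\langle y,\phi_{J_0}\rangle$. Each $j\in J_1$ has $W_j\subseteq I$, and hence $q_j=p_j$. Since $A_I$ contains a pattern, $q(J_1)\le\langle A_I,\phi_{J_1}\rangle$. Therefore $q(J)\le\langle S,\phi_J\rangle$, and the deficiency is zero by Claim 4(1).

Let $z^*$ be the assignment on $S\cap I$ given by Claim 4(2). It meets all demands.

**Little work is late.** Fix $t\in I$. Let $\mathcal J_t$ be the jobs of the cell with $\hat C_j\le t+1$, with their windows also cut off after slot $t$. Partition any $J\subseteq\mathcal J_t$ by Lemma 6. Again, $z$ shows that $q(J_0)\le\langle y,\phi_{J_0}\rangle$.

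Each $j\in J_1$ is released in $I$ and completed by $z$ in $I$, so $p_j=q_j\le K$. It is therefore counted in the backlog, and
$$q(J_1)\le\langle A_I,\phi_{J_1}\rangle+U(T,A_I,t).$$
So $\mathcal J_t$ has deficiency at most $U(T,A_I,t)$ on $S$.

It follows that $z^*$ places volume at least $q(\mathcal J_t)-U(T,A_I,t)$ in slots $\le t$. At most $Ka(t)$ of this volume belongs to jobs outside $\mathcal J_t$. Also, the whole cell has volume at most $KB$. Hence the volume of $\mathcal J_t$ that $z^*$ places after slot $t$ is at most
$$U(T,A_I,t)+K\min\{B,a(t)\}.\tag{3}$$

A unit of $j$ in slot $s\in I$ is charged once for each $t$ with $\hat C_j-1\le t<s$. All these $t$ lie in $I$, because $q_j>0$. So the charge in $I$ is at most the sum of (3) over $t\in I$. By Lemma 8, Lemma 5, and Claim 7, the total charge is at most
$$\frac6\varepsilon|u|+K\sum_t\min\{B,a(t)\}=O(K/\varepsilon)\,\mathsf{OPT}(k).$$

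The algorithm returns an integral schedule on $S$ of minimum charge, within the original windows. By Claim 4(3), its charge obeys the same bound. In this schedule, $C_j-\hat C_j$ is at most the charge for the last unit of $j$. By Lemma 5, its flow time is at most
$$\sum_j(\hat C_j-r_j)+O(K/\varepsilon)\,\mathsf{OPT}(k)\le5V\log_2P+O(K/\varepsilon)\,\mathsf{OPT}(k).$$
The runtime is $(nH)^{O(K)}$, and $K=2^{\mathrm{poly}(1/\varepsilon)}$. ∎

## 4 Non-agreeable deadlines

Lemma 6 needs agreeable windows, but Lemma 5 does not. In place of Section 3, we use the rounding of Chang, Khuller, and Mukherjee [7, Section 3]: *if an instance with arbitrary windows has a fractional schedule $(y,z)$, then a schedule with at most $2|y|$ active slots can be found in polynomial time.*

*Proof of Theorem 2.* Minimize $\Phi(z)$ over fractional schedules with $|y|\le k$. If there is none, $k$ is infeasible. Otherwise $\Phi(z)\le\mathsf{OPT}(k)$. Apply Lemma 5 with parameter $\varepsilon/2$, and replace each deadline $d_j$ by $C_j(z')\le d_j$.

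The pair $(y',z')$ is a fractional schedule for the new instance, so the rounding gives a schedule with at most $(2+\varepsilon)k$ active slots. It meets the new deadlines. Its flow time is therefore at most
$$\sum_j(C_j(z')-r_j)=O(1/\varepsilon)\,\mathsf{OPT}(k)+O(\nu\log(P/\varepsilon))\,V.\qquad∎$$

If each window may be lengthened by a factor $1+\varepsilon$, we can round window lengths up to the values $\lfloor(1+\varepsilon)^i\rfloor$. Windows of equal length are agreeable. With this relaxation of the deadlines, Theorem 2 applies to every instance with $\nu=O(\varepsilon^{-1}\log(2H))$.

## 5 Nearly exact budgets, no deadlines

We prove Theorem 3 by reduction from Set Cover. Notation introduced here is local to this section. We are given sets $E_1,\dots,E_s\subseteq[m]$ and an integer $1\le b\le s$, and we must decide whether $b$ of the sets cover $[m]$.

Unit jobs will use up all but $b$ slots of the budget. Each remaining slot selects a set, by making room for long jobs. The long jobs will fit exactly when the selected sets form a cover.

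Let $N=4s(m+1)$. Let $B$ be a multiple of $8s^2N^2$, to be fixed later, and put
$$\gamma=\frac BN,\qquad\theta=\frac\gamma4,\qquad\kappa=\frac\gamma{4sN}.$$

**Regions.** A *gadget* consists of $\rho=s+8s^2N^2(m+1)$ consecutive regions. Each has $G$ slots, except the last, which has $(1+\theta)G$. We fix $G$ below. Each region has unit jobs released at its start and a *baseline* number of slots.

- The first $s$ regions are *selectors*. Let $w_i=3i(m+1)$ and $\kappa_i=\lceil B/w_i\rceil$. Selector $i$ has $(B-w_i)\kappa_i$ unit jobs and baseline $\kappa_i-1$.
- The others are *fillers*, $8s^2N^2$ of each type $e\in[m+1]$. Let $f_e=(4e-2)s$. A filler of type $e$ has $(B-f_e)\kappa$ unit jobs and baseline $\kappa$. The baselines of each type add up to $2sB$.

The unit jobs of a region fit in its baseline. The capacity left over is less than $N$ in a selector and equals $f_e\kappa$ in a filler. In both cases it is at most $\theta$. Let $k_0$ be $b$ plus the sum of the baselines, and let $G=Bk_0^2$.

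**Long jobs.** There are $N$ long jobs, in classes $e\in[m+1]$ of $4s$ jobs each. Let $h_{e,i}=3ie+[e\in E_i]$ for $0\le e\le m+1$.

We release long jobs at the starts of the selectors, so that exactly $h_{e,i}-h_{e-1,i}$ jobs of class $e$ are available in selector $i$. This number lies in $[3i-1,3i+1]$, so it increases with $i$ and is at most $4s$. The remaining long jobs are released at the start of the first filler. Thus selector $i$ sees $h_{e,i}$ jobs of classes $1,\dots,e$, and $w_i$ long jobs in all.

Put $\Gamma_0=0$, $\Gamma_{m+1}=bB$, and $\Gamma_e=\frac{beB}{m+1}+\gamma$ for $e\in[m]$. Each job of class $e$ has length
$$(2m+3-2e)\,sB+\frac{\Gamma_e-\Gamma_{e-1}}{4s}.$$
The second term is an integer in $[0,sB]$.

At their baselines, the fillers can offer any $h$ long jobs the volume
$$c(h)=2sB\sum_{e=1}^{m+1}\min\{h,f_e\}.$$
The slope of $c$ is $2sB(m+2-e)$ on $[4s(e-1),f_e]$ and $2sB(m+1-e)$ on $[f_e,4se]$. Consequently,
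$$\text{classes }1,\dots,e\text{ have total length }c(4se)+\Gamma_e.\tag{4}$$

**Claim 9.** *If $b$ sets cover $[m]$, the gadget can be scheduled within its regions with at most $k_0$ active slots and flow time at most $(N\rho+1)G$.*

*Proof.* Let $X$ index a cover with $|X|=b$. Give each region its baseline and each selector in $X$ one more slot, always at the start of the region. Each slot of a selector $i\in X$ runs $B-w_i$ unit jobs and all $w_i$ available long jobs. For every $e\in[m+1]$, classes $1,\dots,e$ then receive
$$\sum_{i\in X}h_{e,i}\kappa_i\ge\sum_{i\in X}\frac{h_{e,i}B}{w_i}\ge\Gamma_e ,$$
using that $X$ is a cover and that $B/w_i\ge\gamma$.

No job receives more than $sB$ in the selectors. So a job of class $e$ has remaining length between $2sB(m+1-e)$ and $2sB(m+2-e)$. In particular, ordering the jobs by class is consistent with ordering them by decreasing remaining length.

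Let $q(h)$ be the sum of the $h$ largest remaining lengths. By (4), $c(h)-q(h)\ge0$ whenever $4s$ divides $h$. Comparing slopes, $c-q$ is nondecreasing on $[4s(e-1),f_e]$ and nonincreasing on $[f_e,4se]$. So $q(h)\le c(h)$ for all $h$. By max-flow min-cut, the remaining work fits in the fillers, with $f_e$ places in each slot of type $e$.

Each long job has flow time at most $\rho G$. There are at most $Bk_0$ unit jobs, each with flow time at most $k_0$. ∎

**Claim 10.** *Suppose that no $b$ sets cover $[m]$. If a schedule has $k_0+1-x$ active slots in the regions of the gadget, with $x\ge1$, then the gadget's jobs have flow time at least $x\theta G/(s+2)$.*

*Proof.* Call a unit job *late* if it is not processed in its own region. A late job has flow time at least $G$. A region that is $v\ge1$ slots below its baseline has at least $vB-\theta\ge v\theta$ late jobs. If $x\ge b+2$, the regions lack at least $x-b-1\ge x/(s+2)$ slots in total, and we are done.

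Otherwise $x\le s+1$, and it suffices to show that the flow time is at least $\theta G$. Suppose it is smaller. Then fewer than $\theta$ unit jobs are late, so no region is below its baseline. Also, all long jobs finish within the gadget, because its last region is so long.

At most $b$ regions exceed their baselines, each by at most $b$ slots. Let $X$ be the set of selectors among them, and let $e\in[m]$ be an element that $X$ does not cover. The work done on classes $1,\dots,e$ in a region is at most:

- $3ie\,(B/w_i+s)\le\frac{eB}{m+1}+Ns$, in a selector $i\in X$;
- $N$ plus the number of its late jobs, in any other selector;
- $\kappa\min\{4se,f_{e'}\}$ plus the number of its late jobs, in a filler of type $e'$ at its baseline;
- $N(\kappa+s)$, in any other filler.

The total is at most
$$\frac{beB}{m+1}+c(4se)+\theta+sN+sN(\kappa+s).$$
Each of $\theta$, $sN\kappa$, and $sN+s^2N$ is at most $\gamma/4$. So the total is less than $c(4se)+\Gamma_e$, which contradicts (4). ∎

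*Proof of Theorem 3.* Place $Q=(2k_0)^{\lceil1/\delta\rceil}$ gadgets one after another, and let $k=Qk_0$. Then $k^{1-\delta}\le Q/2$. If a cover exists, Claim 9 gives $\mathsf{OPT}(k)\le Q(N\rho+1)G$.

Suppose no cover exists, and take a schedule with at most $k+k^{1-\delta}$ active slots. Define $x$ for each gadget as in Claim 10. These values sum to at least $Q/2$. The bound of the claim is trivial for $x\le0$, and it is unaffected by jobs of other gadgets, which only take up room. So the flow time is at least $Q\theta G/(2s+4)$.

The ratio between the two bounds is at least $B/\mathrm{poly}(m,s)$, while $P\le2s(m+1)B$. For a suitable $B=(2ms)^{O(1/\delta)}$, the ratio exceeds $P^{1-\delta}$. The number of jobs and the horizon are polynomial in $m$ and $s$. Running the supposed algorithm for its polynomial time bound and checking its output would therefore decide Set Cover. ∎

## 6 Conclusion and Future Work

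For preemptive jobs of arbitrary length with agreeable deadlines, the approximability of flow time depends sharply on the slack in the budget. With $k^{1-\delta}$ extra slots, a factor $P^{1-\delta}$ is NP-hard. With $\varepsilon k$ extra slots, a factor $O_\varepsilon(1)+O(\log P)$ is achievable.

Several questions remain. We have not shown that the term $V\log_2P$ in Theorem 1 is necessary. It comes only from full slots, where the problem resembles flow time on identical machines. The dependence on $\varepsilon$ in Theorem 1 is far too large for practical use, although Theorem 3 rules out its $O(\log P)$ behavior persisting for polynomially small $\varepsilon$. For arbitrary deadlines that must be met exactly, we do not know how to remove the dependence on the nesting depth, even with an unlimited budget.
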